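\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\once}{\mathrm{once}}
\newcommand{\panel}{\mathrm{panel}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{discussion}[theorem]{Discussion}

\title{Minimax-Optimal Subsampling for Global Decision Making\\ with Many Local Agents}
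\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global agent steers $n$ local agents but can inspect only $k$ of them per step. Anand and Qu bounded the optimality gap of their \texttt{SUBSAMPLE-Q} algorithm for this problem by $O(H^2\sqrt{\log(SAk)/k})$ plus a learning error. Here $H=1/(1-\gamma)$ is the effective horizon, $S$ is the number of local states and $A$ is the number of actions. We determine the best achievable gap. For $k\le n/2$, $\gamma\ge1/2$, $S\ge4$ and $A\ge2$, it equals
\[
H\min\Big\{1,\ \sqrt{\min\{S,H\log A\}/k}+\sqrt{H\min\{S,\log A\}/n}\Big\}
\]
up to universal constants. The upper bound is attained by \texttt{ONCE-Q}, which inspects $k$ agents a single time and learns from polynomially many simulator calls, rather than a number exponential in $\min\{S,k\}$. The lower bound holds for policies that know the model and inspect $k$ adaptively chosen agents at every step. We also prove that the factor $H^2$ is real for \texttt{SUBSAMPLE-Q}, and that it drops to $H^{3/2}$ when the subsample is kept rather than redrawn.
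\end{abstract}

\section{Introduction}

In demand response, vehicle charging and similar systems, one decision-maker sends a common signal to a large population, and its reward depends on the average state of that population. Reinforcement learning (RL) is attractive here because the response of the population is rarely known. The obstacle is size: $n$ local agents with $S$ states each have $S^n$ joint states, and their empirical distribution still takes about $n^{S-1}$ values.

\citet{AQ24} proposed to remove the dependence on $n$ by subsampling. Their algorithm, \texttt{SUBSAMPLE-Q}, learns the $Q$-function of a system with $k$ local agents and, at every step, applies it to a fresh sample of $k$ agents. Their main theorem bounds the optimality gap by $\tilde O(H^2/\sqrt k)$, plus a term for the error in the learned table. Later papers extend the method to richer models with bounds of the same order in $H$ and $k$ \citep{AKQ25,AHLW26,AK26}.

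The factor $H^2$ matters. Values are themselves of order $H$, so the bound is informative only for $k\gg H^2$, which at $\gamma=0.99$ means more than $10^4$ agents per step. We know of no lower bound that attributes this cost to the analysis, to the algorithm, or to the problem. This leads us to ask: \emph{how much must a global agent lose when it can see only $k$ of the $n$ local agents, and which algorithm loses no more than that?}

\textbf{Contributions.} We determine this loss up to universal constants.
\begin{itemize}
\item \textbf{Algorithm.} \texttt{ONCE-Q} samples $k$ agents at time $0$ and then propagates their empirical distribution through a learned model. Its gap is always $O(H^{3/2}\sqrt{\log(A)/k})$, and it is also $O(H\sqrt{S/k})$ when $n\ge Hk$ (Theorem~\ref{thm:upper}). The number of simulator calls is polynomial in all parameters and independent of $n$.
\item \textbf{Matching Lower Bound.} No policy that inspects $k\le n/2$ agents per step has a better worst-case gap, beyond a constant factor (Theorem~\ref{thm:lower}). The bounds agree in all of $n,k,H,S,A$, including the logarithms.
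\item \textbf{The Cost of Resampling.} \texttt{SUBSAMPLE-Q} loses $\Omega(\min\{H,H^2/\sqrt k\})$ on a system with two local states, even with an exact table (Theorem~\ref{thm:resample}). So a better analysis of that algorithm cannot reach our rate. Running the same table on one fixed subsample improves the sampling term in the bound of \citet{AQ24} by a factor of at least $\sqrt H$, for every $k\le n$ (Theorem~\ref{thm:panel}).
\end{itemize}

\section{Preliminaries}

\textbf{Notation.} We write $\binom{[n]}{k}$ for the family of $k$-subsets of $[n]=\{1,\dots,n\}$. The empirical distribution of $s_\Delta=(s_i)_{i\in\Delta}$ is $F_{s_\Delta}$. Distributions are row vectors and functions are column vectors, so $\mu f$ is the mean of $f$ under $\mu$. Squares of vectors are taken entrywise. Total variation distance is $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$, and $\KL$ is relative entropy.

\subsection{Problem Formulation}

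\textbf{Problem Statement.} We use the model of \citet{AQ24}. The state is $s=(s_g,s_1,\dots,s_n)\in\mathcal S_g\times\mathcal S_l^n$, and the global agent picks $a_g\in\mathcal A_g$. Given the current state and action, all coordinates move independently:
\[
s_g(t+1)\sim P_g(\cdot\,|\,s_g(t),a_g(t)),\qquad s_i(t+1)\sim P_l(\cdot\,|\,s_i(t),s_g(t)).
\]
The reward is $r(s,a_g)=r_g(s_g,a_g)+\frac1n\sum_i r_l(s_i,s_g)$. A policy may be randomized and may use the history. Its value $V^\pi(s)$ is the expectation of $\sum_{t\ge0}\gamma^t r(s(t),a_g(t))$ from $s(0)=s$. The benchmark is $V^*=\sup_\pi V^\pi$, attained by a deterministic stationary policy $\pi^*$ that sees all $n$ agents. The learner knows $r_g,r_l$ and can sample from any row of $P_g$ or $P_l$.

\begin{assumption}[Finite spaces]
$S=|\mathcal S_l|$, $G=|\mathcal S_g|$ and $A=|\mathcal A_g|$ are finite, and $S,A\ge2$.
\end{assumption}

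\begin{assumption}[Normalized rewards]
$r_g$ and $r_l$ take values in $[0,1]$.
\end{assumption}

If $\|r_g\|_\infty+\|r_l\|_\infty\le\tilde r$, shifting both functions and dividing them by $2\tilde r$ gives this normalization. We quote earlier bounds in these units. Throughout,
\[
H=\frac1{1-\gamma},\qquad \rho=\frac{n-k+1}{nk}\le\frac1k,\qquad d_1=\min\{S,\log_2A\},\qquad d_H=\min\{S,H\log_2A\}.
\]

\begin{definition}[$k$-query policy]
A $k$-query policy chooses $a_g(t)$ using the model, private randomness, all states, actions and rewards at times before $t$, the state $s_g(t)$, and at most $k$ of the current states $s_1(t),\dots,s_n(t)$. It may select these $k$ agents one at a time, adaptively.
\end{definition}

The class contains every subsampling policy in this paper. It is deliberately generous, which strengthens the lower bound.

\subsection{Related Work}

\textit{Subsampling in multi-agent RL.} The closest work is \citet{AQ24}. \citet{AKQ25} give the local agents actions, \citet{AHLW26} treat graphon interactions, and \citet{AK26} study equilibria when $k$ agents can be observed per step. Theorem~4.2 of the last paper is the latest guarantee we know for the global agent's problem. It has order $H^2\sqrt{\log(kSA)/k}$, and the accompanying sample bound contains a factor $\min\{S^k,k^S\}$.

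\textit{Mean-field control.} Replacing a population by its limiting flow is classical, and convergence rates in $n$ are known for general models \citep{GG09,MP22}. \citet{BT25} study a continuous-time problem in which all agents share one control. They show that its limit is a problem whose controls see only the common noise, and they give rates in $n$. Our Theorem~\ref{thm:blind} is a discrete-time statement of this kind, with sharp dependence on $H$, $S$ and $A$.

\textit{Other related works.} We borrow several techniques. Planning over distributions, and on a grid of distributions, comes from partially observed control \citep{SS73,Lovejoy91}. Freezing the noise in order to compare all action sequences goes back to \citet{KMN99} and \citet{NJ00}, and counting transcripts to control the reuse of a sample is standard in adaptive data analysis \citep{DFHPRR15}. The optimism of a sampled problem is known from stochastic programming \citep{MMW99}. Lemma~\ref{lem:variance} is a pathwise form of the total-variance argument of \citet{AMK13}.

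\subsection{Technical Background}\label{sec:background}

\textbf{The subsampled $Q$-function.} Let $\hat Q_k^*$ be the optimal $Q$-function of the system with $k$ local agents. \texttt{SUBSAMPLE-Q} learns a table within $\epsilon_{k,m}$ of $\hat Q_k^*$ in sup norm and takes its greedy rule $\hat\pi^\est_{k,m}$. The deployed policy $\pi^\est_{k,m}$ draws a new uniform $\Delta\in\binom{[n]}k$ at every step and plays $\hat\pi^\est_{k,m}(s_g,F_{s_\Delta})$. Theorem~3.4 of \citet{AQ24} states that
\begin{equation}\label{eq:old}
V^*(s)-V^{\pi^\est_{k,m}}(s)\le H^2\Big(\sqrt{\tfrac\rho2\ln(2SA\sqrt k)}+\tfrac1{\sqrt k}\Big)+2H\epsilon_{k,m}.
\end{equation}

\textbf{Blind policies.} Abbreviate $y_t=s_g(t)$, $a_t=a_g(t)$ and $F_t=F_{s_{[n]}(t)}$. For $y\in\mathcal S_g$ define the matrix $L_y(x,x')=P_l(x'|x,y)$ and the vector $\ell_y(x)=r_l(x,y)$. Let $M_t=L_{y_0}\cdots L_{y_{t-1}}$, with $M_0=I$.

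A \emph{blind policy} $b$ chooses $a_t$ as a deterministic function of $(y_0,\dots,y_t)$. Put
\[
U^b(y,\mu)=\E^b\Big[\sum_{t\ge0}\gamma^t\big(r_g(y_t,a_t)+\mu M_t\ell_{y_t}\big)\,\Big|\,y_0=y\Big],\qquad U^*=\sup_bU^b.
\]
The function $U^b$ is affine in $\mu$. Under a blind policy the global trajectory does not depend on the local agents, and given that trajectory $F_t$ has mean $F_0M_t$. Hence
\begin{equation}\label{eq:blind}
V^b(s)=U^b(s_g,F_{s_{[n]}}).
\end{equation}

\section{Method and Theoretical Results}

\subsection{Proposed Method: \texttt{ONCE-Q}}

A policy that resamples can abandon its plan at every step in response to new sampling noise, and it pays for each change. \texttt{ONCE-Q} draws one sample and follows the plan that is best for it.

Let $\Theta_K$ be the set of distributions on $\mathcal S_l$ with entries in $\frac1K\mathbb Z$. Fix a rounding map $\rd$ into $\Theta_K$ that changes each entry by at most $1/K$. For instance, round all entries down and then add $1/K$ to as many entries as needed. Then $\TV(\mu,\rd(\mu))\le S/(2K)$.

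\begin{algorithm}[ht]
\caption{\texttt{ONCE-Q}: Learning}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE Sample size $m$ and grid resolution $K$.
\STATE Draw $m$ samples from each of the $G(S+A)$ rows of $P_l$ and $P_g$. Let $\hat L_y$ and $\hat P_g$ be the empirical kernels.
\STATE Form the \emph{grid MDP} on $\mathcal S_g\times\Theta_K$. At $(y,\nu)$, action $a$ earns $r_g(y,a)+\nu\ell_y$ and leads to $(y',\rd(\nu\hat L_y))$, where $y'\sim\hat P_g(\cdot|y,a)$.
\STATE Return an optimal deterministic stationary policy $\hat\pi$ of the grid MDP, computed for example by linear programming.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{ONCE-Q}: Execution (the policy $\pi^\once$)}\label{alg:exec}
\begin{algorithmic}[1]
\REQUIRE $k\le n$, and $\hat\pi$, $(\hat L_y)$ from Algorithm~\ref{alg:learn}.
\STATE Draw $\Delta\in\binom{[n]}k$ uniformly and set $\nu_0=\rd(F_{s_\Delta(0)})$.
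\FOR{$t=0,1,2,\dots$}
\STATE Observe $y_t$, play $\hat\pi(y_t,\nu_t)$, and set $\nu_{t+1}=\rd(\nu_t\hat L_{y_t})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We also analyze a smaller change to \texttt{SUBSAMPLE-Q}. The \emph{panel policy} $\pi^\panel$ draws a uniform $\Delta\in\binom{[n]}k$ once and plays $\hat\pi^\est_{k,m}(s_g(t),F_{s_\Delta(t)})$ at every time $t$. It needs no new training.

\subsection{Theoretical Guarantee}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\delta\in(0,1)$ and $\Lambda=S+G+2\ln(G(S+A)/\delta)$. With probability at least $1-\delta$ over the samples of Algorithm~\ref{alg:learn}, for all $1\le k\le n$ and all states $s$,
\[
V^*(s)-V^{\pi^\once}(s)\le H\sqrt{\frac{d_H}k}+\frac32H^{3/2}\sqrt{\frac{d_1}n}+\frac{H^2S}K+4H^{3/2}\sqrt{\frac\Lambda m}.
\]
\end{theorem}

The last two terms can be reduced by offline work. The first two cannot. Define
\[
\mathcal R=H\min\Big\{1,\ \sqrt{d_H/k}+\sqrt{Hd_1/n}\Big\}.
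\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le k\le n/2$, $\gamma\ge1/2$, $S\ge4$ and $A\ge2$. There is a system with these parameters and $G\le4+\lceil H\rceil A$ in which every $k$-query policy $\pi$ has a state $s$ with
$V^*(s)-V^\pi(s)\ge10^{-6}\,\mathcal R$.
\end{theorem}

\begin{corollary}[Minimax gap]\label{cor:minimax}
With $K=\lceil HS\sqrt k\rceil$ and $m=\lceil Hk\Lambda\rceil$, the gap of \texttt{ONCE-Q} is at most $6\mathcal R$ at every state, with probability at least $1-\delta$. Hence, for the parameters of Theorem~\ref{thm:lower},
\[
10^{-6}\,\mathcal R\ \le\ \sup_{\text{systems}}\ \inf_{k\text{-query }\pi}\ \max_s\ \big(V^*(s)-V^\pi(s)\big)\ \le\ 6\,\mathcal R .
\]
\end{corollary}

\begin{proof}
The last two terms of Theorem~\ref{thm:upper} sum to at most $5H/\sqrt k$. Also $d_H\ge1$, and no gap exceeds $2H$.
\end{proof}

The next two theorems concern the table learned by \texttt{SUBSAMPLE-Q}, and compare directly with \eqref{eq:old}.

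\begin{theorem}[Keeping the subsample]\label{thm:panel}
For all $1\le k\le n$ and all $s$,
\[
V^*(s)-V^{\pi^\panel}(s)\le H^{3/2}\sqrt{\tfrac\rho2\ln A}+2H\epsilon_{k,m}.
\]
\end{theorem}

\begin{theorem}[Redrawing the subsample]\label{thm:resample}
For all $1\le k\le n$ and all $s$,
\[
V^*(s)-V^{\pi^\est_{k,m}}(s)\le H^{2}\sqrt{\tfrac\rho2\ln A}+2H\epsilon_{k,m}.
\]
Conversely, let $n$ be even, $k\le n/2$ and $\gamma\ge1/2$. There are a system with $S=G=A=2$ and a state at which \texttt{SUBSAMPLE-Q}, run with the exact table $\hat Q^*_k$, has gap at least $\frac1{384}\min\{H,H^2/\sqrt k\}$.
\end{theorem}

\begin{discussion}[Number of agents inspected]
Fix $S$ and $A$, let $n$ be large, and ask for a gap $\varepsilon<H/384$. In the worst case, \texttt{SUBSAMPLE-Q} with an exact table needs a subsample of size $\Theta(H^4/\varepsilon^2)$ at every step. \texttt{ONCE-Q} needs one subsample of size $O(H^2/\varepsilon^2)$. If $S$ is unrestricted, the optimal size is $\Theta(H^3\log(A)/\varepsilon^2)$ for small $\varepsilon/H$.
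\end{discussion}

\begin{discussion}[Cost of learning]
\texttt{SUBSAMPLE-Q} simulates transitions from each of its $GA\binom{k+S-1}{S-1}$ table entries. In Corollary~\ref{cor:minimax}, \texttt{ONCE-Q} makes $G(S+A)\lceil Hk\Lambda\rceil$ simulator calls in total. Its grid MDP has $GA\binom{K+S-1}{S-1}\le GA\,(11H\sqrt k)^{S-1}$ state--action pairs, so the exponent of $k$ in the table size is halved.
\end{discussion}

\section{Proof Outline}

The upper bound compares both $\pi^*$ and $\pi^\once$ with the best blind policy. This takes three steps. The fourth step gives the lower bound. Theorems~\ref{thm:panel} and~\ref{thm:resample} are proved in Appendix~\ref{app:table}.

\textbf{Step 1: The Value of Watching the Population.} A policy that sees every agent can exploit their random fluctuations. We bound what this is worth.

\begin{theorem}\label{thm:blind}
For all $s$, \ $0\le V^*(s)-U^*(s_g,F_{s_{[n]}})\le\frac32H^{3/2}\sqrt{d_1/n}$.
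\end{theorem}

Adding up one-step errors would give $H^2$. To do better, the errors must be shown to add like the increments of a martingale. They do not form one, because each fluctuation is multiplied by later kernels that the policy selects after seeing it. Appendix~\ref{app:blind} handles this in two ways. Counting action sequences gives the factor $\log A$, and a pathwise variance identity gives the factor $S$.

\textbf{Step 2: The Cost of One Sample.} A plan fitted to a sample looks better on that sample than it is. The next lemma bounds the difference, whatever the fitting rule.

\begin{lemma}\label{lem:sample}
Fix a system and a state $s$, and assign a blind policy $b_\Delta$ to each $\Delta\in\binom{[n]}k$. For uniform $\Delta$,
\[
\E\big[U^{b_\Delta}(s_g,F_{s_\Delta})-U^{b_\Delta}(s_g,F_{s_{[n]}})\big]\le H\sqrt{d_H/k}.
\]
\end{lemma}

\textbf{Step 3: Learning and Rounding.} Let $\hat U^b$ denote $U^b$ computed with the empirical kernels. In Algorithm~\ref{alg:exec}, $\nu_t$ is a function of $\nu_0$ and $y_0,\dots,y_{t-1}$. So the loop started from $\nu_0=\rd(\mu)$ is a blind policy, which we call $b[\mu]$.

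\begin{lemma}\label{lem:learn}
(a) With probability at least $1-\delta$, we have $|\hat U^b(y,\mu)-U^b(y,\mu)|\le\zeta:=2H^{3/2}\sqrt{\Lambda/m}$ for all $b,y,\mu$.
(b) For all $b,y,\mu$, we have $\hat U^{b[\mu]}(y,\mu)\ge\hat U^b(y,\mu)-H^2S/K$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sample}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:learn}(a). Write $\mu=F_{s_{[n]}}$ and $\hat\mu=F_{s_\Delta}$, and drop the argument $s_g$. For every blind $b$,
\begin{align*}
V^{\pi^\once}(s)=\E_\Delta U^{b[\hat\mu]}(\mu)
&\ge\E_\Delta\hat U^{b[\hat\mu]}(\mu)-\zeta\\
&\ge\E_\Delta\hat U^{b[\hat\mu]}(\hat\mu)-\zeta-H\sqrt{d_H/k}\\
&\ge\E_\Delta\hat U^{b}(\hat\mu)-\zeta-H\sqrt{d_H/k}-H^2S/K.
\end{align*}
The equality is \eqref{eq:blind}. The inequalities use Lemma~\ref{lem:learn}(a), Lemma~\ref{lem:sample} in the empirical system, and Lemma~\ref{lem:learn}(b). Since $\hat U^b$ is affine and $\E\hat\mu=\mu$, we have $\E_\Delta\hat U^b(\hat\mu)=\hat U^b(\mu)\ge U^b(\mu)-\zeta$. Take the supremum over $b$ and apply Theorem~\ref{thm:blind}.
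\end{proof}

\textbf{Step 4: Lower Bounds.} Each term of $\mathcal R$ has its own hard system. The first forces an irreversible decision before more samples can arrive. The second keeps producing information that is useful only at the moment it appears. Both are analyzed in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:static}
Let $\gamma\ge1/2$ and $n\ge2\cdot10^4k$. There is a system with $G\le4+\lceil H\rceil A$ in which every $k$-query policy has gap at least $\frac H{25000}\min\{1,\sqrt{d_H/k}\}$ at some state.
\end{proposition}

\begin{proposition}\label{prop:dynamic}
Let $\gamma\ge1/2$, $S\ge4$ and $0\le k\le n$. There are a system with $G\le A+1$ and a state at which every $k$-query policy has gap at least $\frac H{1500}\cdot\frac{n-k}n\min\{1,\sqrt{Hd_1/n}\}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal R_1=H\min\{1,\sqrt{d_H/k}\}$ and $\mathcal R_2=H\min\{1,\sqrt{Hd_1/n}\}$, so that $\mathcal R\le\mathcal R_1+\mathcal R_2$. Proposition~\ref{prop:dynamic} gives a gap of $\mathcal R_2/3000$. If $n\ge2\cdot10^4k$, Proposition~\ref{prop:static} gives $\mathcal R_1/25000$, and the larger of the two is at least $\mathcal R/28000$. Otherwise $d_H\le Hd_1$ implies $\mathcal R_1\le142\,\mathcal R_2$, so $\mathcal R_2/3000\ge\mathcal R/429000$.
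\end{proof}

\section{Examples}

The three systems below give our lower bounds. Unused local states and duplicate actions can be added to reach the prescribed $S$ and $A$. Rewards that are not specified are zero.

\begin{example}[An irreversible decision]\label{ex:static}
View $\{\pm1\}^d$ as a group under entrywise multiplication. Fix $\varepsilon\in(0,1)$ and subgroups $B_1,\dots,B_T$ of size at most $A$, and let $B_0=\{\one\}$. Local states are pairs $(j,\sigma)\in[d]\times\{\pm1\}$. The global states are \textsf{start}, two absorbing states \textsf{safe} and \textsf{pay}, and the pairs $(u,w)$ with $0\le u\le T$ and $w\in B_u$.

At \textsf{start}, one action leads to \textsf{safe} and the others lead to $(0,\one)$. At $(u,w)$ with $u<T$, the action selects any $w'\in B_{u+1}$ and leads to $(u+1,w')$. Each state $(T,w)$ leads to \textsf{pay}. In global state $(u,w)$, a local agent moves from $(j,\sigma)$ to $(j,\sigma w_j)$. In the other global states it stays put. The rewards are
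\[
r_l((j,\sigma),\textsf{pay})=\tfrac{1+\sigma}2,\qquad r_g(\textsf{safe},\cdot)=\gamma^{T+1}\big(\tfrac12+\tfrac{3\varepsilon}8\big).
\]
At time $0$ the global agent must therefore judge whether some sign pattern in $B_1\cdots B_T$ fits the population well enough to beat the safe option.
\end{example}

\begin{example}[A stream of requests]\label{ex:dynamic}
Let $2^d\le A$ and $p=1-\gamma$. The local states are $0$, $1$, and the \emph{requests} $(j,\sigma)\in[d]\times\{\pm1\}$. The global states are $\star$ and the vectors $w\in\{\pm1\}^d$. The reward is $r_l(x,y)=\one\{x=1\}$.

At $\star$, local agents stay put and the action selects the next global state $w$. At $w$, the next global state is $\star$, and each local agent is \emph{refreshed} with probability $p$, whatever its state. A refreshed agent receives a uniformly random request. An agent that is not refreshed moves from $(j,\sigma)$ to $\one\{\sigma=w_j\}$, and stays put if it is in state $0$ or $1$.
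\end{example}

\begin{example}[A switching cost]\label{ex:switch}
Let $\mathcal S_l=\mathcal S_g=\mathcal A_g=\{\pm1\}$. Local agents never move, and the action is the next global state. The rewards are $r_l(x,y)=\one\{x=y\}$ and $r_g(y,a)=c\,\one\{a=y\}$, where $c=\min\{1,H/(4\sqrt k)\}$. If the population is evenly split, switching gains nothing. A fresh sample nevertheless suggests, with constant probability, that one switch would pay for itself.
\end{example}

\section{Conclusion, Limitations, and Future Work}

\textbf{Conclusion.} The minimax loss from seeing $k\le n/2$ of $n$ local agents has order $\mathcal R$, and a single look at the population attains it. The factor $H^2$ in the guarantee for \texttt{SUBSAMPLE-Q} is caused by redrawing the sample.

\textbf{Limitations and Future Work.} Our bounds are not shown to match for $k>n/2$, $S\le3$ or $\gamma<1/2$, and we have not optimized the constants. We do not claim that the dependence on $m$ is optimal. Planning in \texttt{ONCE-Q} remains exponential in $S$. Both of our policies keep a small memory, and their guarantees concern the discounted value from the time the sample is drawn. We do not know whether a memoryless rule applied to fresh samples can attain $\mathcal R$.

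\appendix

\bigskip
\noindent\textbf{Outline of the Appendices.}
\begin{itemize}
\item Appendix~\ref{app:background} collects probabilistic tools.
\item Appendices~\ref{app:blind} and~\ref{app:sample} prove the ingredients of Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:lower} proves the ingredients of Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:table} proves Theorems~\ref{thm:panel} and~\ref{thm:resample}.
\item Appendix~\ref{app:more} comments on the earlier proof and treats local actions.
\end{itemize}

\section{Mathematical Background}\label{app:background}

\textbf{Discounted sums.} The weights $\gamma^t/H$ form a distribution with mean $\gamma H$. Using Jensen's inequality for the first sum,
\begin{equation}\label{eq:sums}
\sum_{t\ge0}\gamma^t\sqrt t\le H^{3/2},\qquad\sum_{t\ge0}\gamma^t(t+1)=H^2.
\end{equation}

\textbf{Frozen noise.} We realize the dynamics as $y_{t+1}=\phi_g(y_t,a_t,\omega_t)$ and $s_i(t+1)=\phi_l(s_i(t),y_t,\omega_{i,t})$, with deterministic maps $\phi_g,\phi_l$ and independent uniform variables. We call $(\omega_t)$ the \emph{global noise} and $(\omega_{i,t})$ the \emph{local noise}. Both are independent of the policy's private randomness. Each fixed sequence $\mathbf a\in\mathcal A_g^t$ then defines a trajectory up to time $t$ on the same probability space. Under any policy, the actual trajectory up to time $t$ is one of these $A^t$ trajectories.

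\textbf{Maximal inequality.} Suppose that $\E e^{\lambda Z_j}\le e^{\lambda^2\tau/8}$ for all $\lambda>0$ and $j\in[N]$. Then $\lambda\,\E\max_jZ_j\le\ln N+\lambda^2\tau/8$ by Jensen's inequality, and optimizing $\lambda$ gives
\begin{equation}\label{eq:max}
\E\max_{j\in[N]}Z_j\le\sqrt{\tfrac\tau2\ln N}.
\end{equation}
By Hoeffding's lemma, a centered average of $n$ independent $[0,1]$-valued variables satisfies the hypothesis with $\tau=1/n$.

The next lemma is a known consequence of the martingale method \citep{Serfling74,EP09}. We prove it in the form we need.

\begin{lemma}\label{lem:wor}
Let $f_1,\dots,f_N:\binom{[n]}k\to\R$ each change by at most $c/k$ when one element of the set is exchanged. For uniform $\Delta$,
\[
\E\max_{j\in[N]}\big(f_j(\Delta)-\E f_j(\Delta)\big)\le c\sqrt{\tfrac\rho2\ln N}.
\]
\end{lemma}

\begin{proof}
The case $k=n$ is trivial, so let $h=n-k\ge1$. Fix one of the functions $f$, and reveal the elements of $\Delta$ in random order. Given the first $j-1$ elements, compare two possible values $u,u'$ of the $j$th. The transposition of $u$ and $u'$ maps the conditional law of $\Delta$ under the first value to its law under the second. It leaves $\Delta$ unchanged unless $u'\notin\Delta$. That event has probability $h/(n-j)$, and on it exactly one element is exchanged. So the $j$th increment of the Doob martingale of $f$ lies in an interval of length $\frac ck\cdot\frac h{n-j}$. Moreover,
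\[
\sum_{j=1}^k\frac{h^2}{(n-j)^2}\le1+\sum_{i=h+1}^{n-1}\frac{h(h+1)}{i(i+1)}=1+\frac{h(k-1)}n=k^2\rho.
\]
Hoeffding's lemma, applied to each increment, gives $\E e^{\lambda(f-\E f)}\le e^{\lambda^2c^2\rho/8}$. Now use \eqref{eq:max}.
\end{proof}

\begin{theorem}[{\citealp[Theorem~I.3]{Agrawal20}}]\label{thm:agrawal}
Let $\hat P$ be the empirical distribution of $m$ independent samples from a distribution $P$ on $D$ points. For $0\le\lambda<m$, \ $\E e^{\lambda\KL(\hat P\|P)}\le(1-\lambda/m)^{-(D-1)}$.
\end{theorem}

\section{Bounding the Value of Watching the Population}\label{app:blind}

\begin{lemma}[Pathwise total variance]\label{lem:variance}
Let $F_u$ be distributions on $\mathcal S_l$ and $L_u$ be stochastic matrices on $\mathcal S_l$, both adapted to a filtration $(\mathcal F_u)$. Define
\[
\xi_u=F_{u+1}-F_uL_u,\qquad q_u(f)=F_u\big(L_u(f^2)-(L_uf)^2\big)=\sum_xF_u(x)\,\mathrm{Var}_{L_u(x,\cdot)}(f).
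\]
Suppose that $\E[(\xi_uf)^2\,|\,\mathcal F_u]\le q_u(f)/n$ for all $u$ and all $f\in\R^{\mathcal S_l}$. Then
\[
\E\,\TV(F_t,\,F_0L_0\cdots L_{t-1})\le\tfrac32\sqrt{tS/n}.
\]
\end{lemma}

\begin{proof}
Write $q_u(f)=f^\top\Sigma_uf$, where $\Sigma_u$ is positive semidefinite and $\mathcal F_u$-measurable. The hypothesis says that $\E[\xi_u^\top\xi_u|\mathcal F_u]\preceq\Sigma_u/n$. In particular, $\xi_u$ almost surely vanishes on the kernel of $\Sigma_u$. Let $\eta_u=\xi_u\Sigma_u^+\xi_u^\top$, where $\Sigma_u^+$ is the pseudoinverse. Then
\[
\E\eta_u\le\E\,\mathrm{tr}(\Sigma_u^+\Sigma_u)/n\le S/n,
\]
and almost surely $|\xi_uf|\le\sqrt{\eta_uq_u(f)}$ for all $f$ at once. Put $W=\sum_{u<t}\eta_u$. By Cauchy--Schwarz, almost surely,
\begin{equation}\label{eq:cs}
\Big|\sum_{u<t}\xi_uf_u\Big|\le\Big(W\sum_{u<t}q_u(f_u)\Big)^{1/2}\qquad\text{for all }f_0,\dots,f_{t-1}.
\end{equation}
Since \eqref{eq:cs} holds for all sequences at once, the $f_u$ may depend on the future.

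Fix a sample path on which \eqref{eq:cs} holds, and any $f\in[-\frac12,\frac12]^{\mathcal S_l}$. Set $\alpha_t=f$ and $\alpha_u=L_u\alpha_{u+1}$ for $u<t$. All these vectors have entries in $[-\frac12,\frac12]$. Let $v=\sum_{u<t}q_u(\alpha_{u+1})$. Substituting $F_uL_u=F_{u+1}-\xi_u$ and telescoping,
\[
v=\sum_{u<t}\big(F_uL_u\alpha_{u+1}^2-F_u\alpha_u^2\big)=F_t\alpha_t^2-F_0\alpha_0^2-\sum_{u<t}\xi_u\alpha_{u+1}^2.
\]
The map $z\mapsto z^2$ is $1$-Lipschitz on $[-\frac12,\frac12]$, so it does not increase variances. Thus $q_u(\alpha_{u+1}^2)\le q_u(\alpha_{u+1})$, and \eqref{eq:cs} gives $v\le\frac14+\sqrt{Wv}$. Solving this quadratic inequality yields $\sqrt v\le\sqrt W+\frac12$.

A second telescoping sum and \eqref{eq:cs} now give
\[
(F_t-F_0L_0\cdots L_{t-1})f=\sum_{u<t}\xi_u\alpha_{u+1}\le\sqrt{Wv}\le W+\tfrac12\sqrt W.
\]
The supremum of the left side over $f$ is the total variation distance. That distance is therefore at most $\min\{1,W+\frac12\sqrt W\}\le\frac32\sqrt W$. Finally, $\E\sqrt W\le\sqrt{tS/n}$.
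\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
The lower bound follows from \eqref{eq:blind}. For the upper bound, run $\pi^*$ from $s$. Given the local noise, each $s_i(t)$ is a function of $y_0,\dots,y_{t-1}$, so $\pi^*$ acts as a blind policy. The global noise is independent of the local noise. Averaging over the local noise therefore gives
\[
\E\sum_t\gamma^t\big(r_g(y_t,a_t)+F_0M_t\ell_{y_t}\big)\le U^*(s_g,F_0).
\]
It follows that
\[
V^*(s)-U^*(s_g,F_0)\le\sum_t\gamma^t\,\E Z_t,\qquad Z_t:=(F_t-F_0M_t)\ell_{y_t}.
\]
We bound $\E Z_t$ in two ways.

First, condition on the global noise. For a fixed $\mathbf a\in\mathcal A_g^t$, the global states are then fixed. The corresponding variable $Z_t^{\mathbf a}$ is a centered average of $n$ independent $[0,1]$-valued variables. Since $Z_t\le\max_{\mathbf a}Z_t^{\mathbf a}$, inequality \eqref{eq:max} gives $\E Z_t\le\sqrt{t\ln(A)/(2n)}$.

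Second, let $\mathcal F_u$ be generated by the states and actions up to time $u$, and let $L_u=L_{y_u}$. Given $\mathcal F_u$ the agents move independently, so $\xi_uf$ has mean $0$ and variance $q_u(f)/n$. Since $\ell_{y_t}$ has entries in $[0,1]$, Lemma~\ref{lem:variance} gives $\E Z_t\le\frac32\sqrt{tS/n}$.

Together these show $\E Z_t\le\frac32\sqrt{td_1/n}$. Sum over $t$ using \eqref{eq:sums}.
\end{proof}

\section{Bounding the Sampling, Learning and Rounding Errors}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\mu=F_{s_{[n]}}$ and $\hat\mu=F_{s_\Delta}$. Run $b_\Delta$ with global noise independent of $\Delta$. The quantity to bound equals $\sum_t\gamma^t\,\E[(\hat\mu-\mu)M_t\ell_{y_t}]$.

Given the global noise, $M_t\ell_{y_t}$ belongs to a list of at most $A^t$ vectors in $[0,1]^{\mathcal S_l}$, and the list does not depend on $\Delta$. Lemma~\ref{lem:wor} with $c=1$ bounds the $t$th expectation by $\sqrt{t\ln(A)/(2k)}$. By \eqref{eq:sums}, the sum is at most $H\sqrt{H\log_2(A)/k}$.

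Alternatively, $\mathrm{Var}(\hat\mu(x))\le\mu(x)/k$ for each $x$. So each expectation is at most
\begin{equation}\label{eq:tv}
\E\,\TV(\hat\mu,\mu)\le\tfrac12\sum_x\sqrt{\mu(x)/k}\le\tfrac12\sqrt{S/k},
\end{equation}
and the sum is also at most $H\sqrt{S/k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
(a) Let $\delta'=\delta/(G(S+A))$. Apply Theorem~\ref{thm:agrawal} with $\lambda=m/2$, and then Markov's inequality. A row on $D$ points satisfies $\KL(\hat P\|P)\le\frac2m(D+\ln(1/\delta'))$ except with probability $\delta'$. By a union bound, with probability at least $1-\delta$, the largest divergence of a global row plus the largest divergence of a local row is at most $2\Lambda/m$.

Assume this event. The number $U^b(y,\mu)$ is the value of $b$ in a system with one local agent whose initial state has law $\mu$. By the chain rule, the law of that system up to time $t$ under the empirical kernels has divergence at most $2t\Lambda/m$ from its true law. By Pinsker's inequality, the two laws are within $\sqrt{t\Lambda/m}$ in total variation. Each reward lies in $[0,2]$, so \eqref{eq:sums} gives the claim.

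(b) Let $\tilde U^b(y,\mu)$ be the value of $b$ in the grid MDP started at $(y,\rd(\mu))$. The policy $b[\mu]$ follows $\hat\pi$ from this state, so it maximizes $\tilde U^b(y,\mu)$. Stochastic matrices do not increase total variation. Hence, along any global trajectory,
\[
\TV(\nu_t,\mu\hat L_{y_0}\cdots\hat L_{y_{t-1}})\le(t+1)S/(2K).
\]
A blind policy induces the same law of the global trajectory in the grid MDP and in the empirical system. By \eqref{eq:sums}, $|\tilde U^b-\hat U^b|\le H^2S/(2K)$ for every $b$. Apply this to $b$ and to $b[\mu]$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We may assume that a $k$-query policy inspects exactly $k$ distinct agents at each step. Both proofs use the following fact, which holds by induction on the number of inspections. If $k$ of $n$ i.i.d.\ variables are inspected adaptively, then the inspected values are i.i.d.\ with the same law and are independent of the inspector's private randomness. Given everything the inspector has seen, the other variables retain their original law.

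\begin{proof}[Proof of Proposition~\ref{prop:static}]
Let $T=\lceil H\rceil$, $q=\lfloor\log_2A\rfloor$ and $d=\min\{\lfloor S/2\rfloor,Tq,k\}$. Then $d\ge\frac13\min\{d_H,k\}$.

\emph{A linear code.} We use the Gilbert--Varshamov argument. The set $E=\{w\in\{\pm1\}^d:\sum_jw_j>d/2\}$ contains $\one$, and has at most $2^de^{-d/8}$ elements by Hoeffding's inequality. Start with $C=\{\one\}$. While $|C|<e^{d/8}$, there is a vector $u$ outside the product set $CE$, and we replace $C$ by $C\cup uC$. This doubles the subgroup $C$ and preserves $C\cap E=\{\one\}$. We end with a subgroup satisfying
\[
\max\{2,e^{d/8}\}\le|C|\le2^d,\qquad\langle v,w\rangle\le d/2\quad\text{for distinct }v,w\in C.
\]
Put $\varepsilon=\sqrt{\ln|C|/(2k)}$, so that $\frac14\sqrt{d/k}\le\varepsilon<1$. For $v\in C$ let $\mu_v(j,\sigma)=(1+\varepsilon v_j\sigma)/(2d)$.

\emph{A bit that $k$ samples cannot predict.} Let $\lambda_v$ be the density of $\mu_v^{\otimes k}$ with respect to the uniform law, and let $\E_0$ denote expectation under the uniform law. Then $\E_0\lambda_v^2=(1+\varepsilon^2)^k\le\sqrt{|C|}$. For each of the $|C|$ characters $\chi:C\to\{\pm1\}$, let $\hat\lambda_\chi=|C|^{-1}\sum_v\chi(v)\lambda_v$. Parseval's identity on $C$ gives
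\[
\sum_\chi\E_0\hat\lambda_\chi^2=\frac1{|C|}\sum_v\E_0\lambda_v^2\le\sqrt{|C|}.
\]
The trivial character contributes at least $1$, because its $\hat\lambda_\chi$ is a density. So some nontrivial $\chi$ has
\[
\E_0\hat\lambda_\chi^2\le\frac{\sqrt{|C|}-1}{|C|-1}\le\frac1{\sqrt2+1}<\frac49.
\]
Let $v$ be uniform on $C$, and let $\varphi\in\{\pm1\}$ be any guess, possibly randomized, based on $k$ samples from $\mu_v$. Then $\E[\varphi\chi(v)]\le\E_0|\hat\lambda_\chi|\le2/3$. Therefore
\begin{equation}\label{eq:error}
\Pr[\varphi\ne\chi(v)]\ge1/6.
\end{equation}

\emph{The system.} The subgroup $B=\{v\in C:\chi(v)=1\}$ has dimension at most $d\le Tq$ over $\mathbb F_2$. Split a basis of $B$ into $T$ possibly empty parts of size at most $q$, and let $B_1,\dots,B_T$ be their spans. Then $|B_u|\le A$ and $B=B_1\cdots B_T$. Use these subgroups and $\varepsilon$ in Example~\ref{ex:static}.

Let $\Gamma=\gamma^{T+2}H$. For $\gamma\ge1/2$ we have $\gamma^H\ge1/4$, so $\Gamma\ge H/32$. From \textsf{start}, the safe option returns $\Gamma(\frac12+\frac{3\varepsilon}8)$. Every other trajectory reaches \textsf{pay} at time $T+2$. It returns $\Gamma F_0f_w$, where $w\in B$ is the product of the selected vectors and $f_w(j,\sigma)=(1+\sigma w_j)/2$. Every $w\in B$ is attainable.

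\emph{The loss.} Draw $v$ uniformly from $C$, and draw the $n$ initial local states i.i.d.\ from $\mu_v$. For $w\in C$ we have $\mu_vf_w=\frac12+\varepsilon\langle v,w\rangle/(2d)$. This equals $\frac12+\frac\varepsilon2$ if $w=v$, and is at most $\frac12+\frac\varepsilon4$ otherwise. Let $D=\max_{w\in C}|(F_0-\mu_v)f_w|$. By \eqref{eq:max},
\[
\E D\le\sqrt{\ln(2|C|)/(2n)}\le\varepsilon\sqrt{2k/n}\le\varepsilon/100.
\]

Let $\varphi=-1$ if the policy takes the safe option, and $\varphi=1$ otherwise. This decision rests on $k$ samples from $\mu_v$, so \eqref{eq:error} applies. The dynamics are deterministic, so the realized return never exceeds $V^*$. If $v\in B$ and $\varphi=-1$, the return falls short of the trajectory with $w=v$ by at least $\Gamma(\varepsilon/8-D)$. If $v\notin B$ and $\varphi=1$, it falls short of the safe option by at least the same amount. The gap, averaged over the initial state, is thus at least
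\[
\Gamma\Big(\frac\varepsilon{48}-\frac\varepsilon{100}\Big)\ge\frac{H\varepsilon}{3200}\ge\frac H{25000}\min\{1,\sqrt{d_H/k}\}.
\]
Some initial state has at least this gap.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dynamic}]
Use Example~\ref{ex:dynamic} with $d=\min\{\lfloor S/2\rfloor-1,\lfloor\log_2A\rfloor\}$, which satisfies $d\ge d_1/5$. Start from any global state other than $\star$, with all local agents in state $0$. The global state is $\star$ at odd times. At an odd time $t$, the agents holding requests are exactly those just refreshed. Whether an agent holds a request, and which one, is i.i.d.\ across agents and independent of the history before $t$. The state of an agent with no request is determined by that history.

\emph{A formula for the value.} Let $w(t)$ be the vector selected at an odd time $t$. Call a request $(j,\sigma)$ held at time $t$ \emph{served} if $\sigma=w_j(t)$. For $u\ge1$, a served agent escapes the next $u$ refreshes with probability $\gamma^u$, whatever the policy does. In that case it is in state $1$ at times $t+2u$ and $t+2u+1$. All reward arises in this way. So a request served at time $t$ contributes $\gamma^t\beta/n$ in expectation, where
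\[
\beta=(1+\gamma)\frac{\gamma^3}{1-\gamma^3}\ge\frac H{16}.
\]
Let $X_{ij}(t)=\sigma$ if agent $i$ holds $(j,\sigma)$ at time $t$, and let $X_{ij}(t)=0$ if it holds no request with index $j$. The number served is half the sum of the number of requests and $\sum_jw_j(t)\sum_iX_{ij}(t)$. Hence every policy has value
\[
\frac\beta{2n}\sum_{t\text{ odd}}\gamma^t\Big(np+\E\sum_{j=1}^dw_j(t)\sum_{i=1}^nX_{ij}(t)\Big).
\]

Let $\theta=p/d\le1/2$. Let $Y_N$ be a sum of $N$ independent variables that equal $1$ and $-1$ with probability $\theta/2$ each, and $0$ otherwise. Put $\psi_N=\E|Y_N|$. With full observation it is optimal to let $w_j(t)$ be the sign of $\sum_iX_{ij}(t)$. Therefore
\begin{equation}\label{eq:exact}
V^*=\frac{\beta\gamma}{2(1-\gamma^2)}\Big(p+\frac{d\,\psi_n}n\Big).
\end{equation}
For a $k$-query policy, the agents not inspected contribute $0$ in expectation, and those inspected contribute at most $d\psi_k$. Since $\gamma/(1-\gamma^2)\ge H/3$, its gap is at least
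\begin{equation}\label{eq:gap}
\frac{H^2}{96}\cdot\frac{d(\psi_n-\psi_k)}n.
\end{equation}

\emph{Growth of $\psi_N$.} A symmetric step of size at most $1$ changes the expected absolute value of an integer only if that integer is $0$. Hence $\psi_{N+1}-\psi_N=\theta\Pr[Y_N=0]$. The characteristic function $(1-\theta+\theta\cos z)^N$ of $Y_N$ is nonnegative, so by Fourier inversion $0$ is a most likely value of $Y_N$. For $N\le n$, Chebyshev's inequality gives $\Pr[|Y_N|<2\sqrt{n\theta}]\ge3/4$. This range contains at most $5\max\{1,\sqrt{n\theta}\}$ integers. Thus $\Pr[Y_N=0]\ge\frac3{20}\min\{1,\sqrt{Hd/n}\}$, and
\[
d(\psi_n-\psi_k)\ge\frac{n-k}H\cdot\frac3{20}\min\{1,\sqrt{Hd/n}\}.
\]
Substitute this in \eqref{eq:gap}, and use $d\ge d_1/5$ and $640\sqrt5<1500$.
\end{proof}

\section{Keeping versus Redrawing the Subsample}\label{app:table}

Write $\epsilon=\epsilon_{k,m}$ and $\hat V_k^*=\max_a\hat Q_k^*(\cdot,\cdot,a)$. The learned table is within $\epsilon$ of $\hat Q^*_k$, so its greedy action $\hat a=\hat\pi^\est_{k,m}(y,F)$ satisfies
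\begin{equation}\label{eq:greedy}
\hat Q_k^*(y,F,\hat a)\ge\hat V^*_k(y,F)-2\epsilon.
\end{equation}
For uniform $\Delta$ define $\bar V(s)=\E_\Delta\hat V_k^*(s_g,F_{s_\Delta})$ and $\bar Q(s,a)=\E_\Delta\hat Q_k^*(s_g,F_{s_\Delta},a)$.

\begin{lemma}[Optimism]\label{lem:optimism}
We have $\bar Q(s,a)=r(s,a)+\gamma\E[\bar V(s')\,|\,s,a]$ and $\bar V\ge V^*$.
\end{lemma}

\begin{proof}
For fixed $\Delta$, the coordinates $(s_g,s_\Delta)$ move as the $k$-agent system does. Averaging its Bellman equation over $\Delta$ gives the identity. A mean of maxima is at least the maximum of the means, so $\bar V(s)\ge\max_a\bar Q(s,a)$. Thus $\bar V\ge\mathcal T\bar V$, where $\mathcal T$ is the Bellman optimality operator of the $n$-agent system. Since $\mathcal T$ is a monotone contraction, $\bar V\ge V^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
Given $\Delta$, the process $(s_g(t),s_\Delta(t))$ is the $k$-agent system under $\hat\pi^\est_{k,m}$. Iterating \eqref{eq:greedy}, as in \citet{SY94}, shows that its value is at least $\hat V^*_k(s_g,F_{s_\Delta})-2H\epsilon$. Averaging over $\Delta$,
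\[
V^{\pi^\panel}(s)\ge\bar V(s)-2H\epsilon-\sum_t\gamma^t\,\E\big[(F_{s_\Delta(t)}-F_t)\ell_{y_t}\big].
\]
Condition on both the global and the local noise. The set $\Delta$ is still uniform. The vector $(r_l(s_i(t),y_t))_{i\in[n]}$ belongs to a list of at most $A^t$ vectors in $[0,1]^n$, and the list does not depend on $\Delta$. By Lemma~\ref{lem:wor} with $c=1$, the $t$th expectation is at most $\sqrt{\frac\rho2\,t\ln A}$. Finish with \eqref{eq:sums} and Lemma~\ref{lem:optimism}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resample}]
\emph{Upper bound.} Changing the state of one of the $k$ agents changes $\hat Q^*_k$ by at most $H/k$. To see this, use induction along value iteration from $0$. The reward changes by at most $1/k$. The next states can be coupled to differ in at most that one agent, and $1/k+\gamma H/k=H/k$.

Let $\hat a_\Delta=\hat\pi^\est_{k,m}(s_g,F_{s_\Delta})$. Use \eqref{eq:greedy}, and then Lemma~\ref{lem:wor} with $c=H$ for the $A$ functions $\Delta\mapsto\hat Q_k^*(s_g,F_{s_\Delta},a)$. This gives
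\[
\bar V(s)\le\E_\Delta\hat Q^*_k(s_g,F_{s_\Delta},\hat a_\Delta)+2\epsilon\le\E_\Delta\bar Q(s,\hat a_\Delta)+\kappa,\qquad\kappa:=H\sqrt{\tfrac\rho2\ln A}+2\epsilon.
\]
By Lemma~\ref{lem:optimism}, $\E_\Delta\bar Q(s,\hat a_\Delta)$ is the evaluation operator of the stationary policy $\pi^\est_{k,m}$ applied to $\bar V$. Iterating gives $V^*\le\bar V\le V^{\pi^\est_{k,m}}+H\kappa$.

\emph{Lower bound.} Use Example~\ref{ex:switch} with $n/2$ agents in each local state. The average local reward is always $1/2$. So staying is optimal, and a switch at time $t$ loses exactly $\gamma^tc$.

Consider the $k$-agent system in which a fraction $f$ of the agents agree with the global state. If staying is optimal there, the optimal value is $H(f+c)$, since staying does not change the state. Switching once and then staying returns
\[
f+\gamma H(1-f+c)=H(f+c)+\gamma H(1-2f)-c.
\]
So the greedy rule switches whenever $\gamma H(1-2f)>c$. This holds whenever $Y:=k(1-2f)>\sqrt k/2$.

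At every step, $Y$ is a sum of $k$ draws without replacement from a balanced population of signs. It is symmetric, and $\E Y^2=k(n-k)/(n-1)\ge k/2$. The mean of a convex function of such a sum is at most its mean under sampling with replacement \citep[Theorem~4]{Hoeffding63}, so $\E Y^4\le3k^2$. The Paley--Zygmund inequality gives
\[
\Pr[Y^2>k/4]\ge\Pr\big[Y^2>\tfrac12\E Y^2\big]\ge\frac{(\E Y^2)^2}{4\,\E Y^4}\ge\frac1{48}.
\]
By symmetry, the policy switches with probability at least $1/96$ at every step. Its gap is at least $Hc/96\ge\frac1{384}\min\{H,H^2/\sqrt k\}$.
\end{proof}

\section{Additional Discussions}\label{app:more}

\begin{discussion}[Relation to the earlier proof]
The derivation of \eqref{eq:old} in \citet{AQ24} uses their Theorem~4.1, which bounds the difference between $\hat Q^*_k$ and $\hat Q^*_{k'}$ by a multiple of the total variation distance between the two empirical distributions. That statement can fail when $k\ne k'$. In \eqref{eq:exact} we have $\psi_1=\theta$ and $\psi_2/2=\theta-\theta^2/2$. So the systems with one and two local agents have different optimal values at the same empirical distribution. None of our proofs uses that theorem. The bound \eqref{eq:old} itself is true, since it follows from Theorem~\ref{thm:resample}.
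\end{discussion}

\begin{discussion}[Local actions]
In the model of \citet{AKQ25}, each local agent also takes an action $e$ from a finite set. It then moves by $P_l(\cdot|x,y,e)$ and earns $r_l(x,y,e)\in[0,1]$. The $S$-dependent part of our bound extends to this model. A blind policy now maps $(y_0,\dots,y_t)$ to a global action and a rule $h_t(e|x)$, from which the local agents draw their actions independently. The benchmark $V^*$ is the fully centralized optimum.
\end{discussion}

\begin{proposition}
Consider the model with local actions and known kernels. The policy that draws $\Delta$ once and follows an optimal blind policy for $(s_g,F_{s_\Delta})$ has gap at most $\frac12H\sqrt{S/k}+\frac32H^{3/2}\sqrt{S/n}$.
\end{proposition}

\begin{proof}
Given rules $h_t$, define $U^b$ as before, with $L_{y_t}$ and $\ell_{y_t}$ replaced by
\[
L_t(x,\cdot)=\sum_eh_t(e|x)P_l(\cdot|x,y_t,e),\qquad\ell_t(x)=\sum_eh_t(e|x)\,r_l(x,y_t,e).
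\]
Then \eqref{eq:blind} still holds, and $U^b$ is affine in $\mu$ and $H$-Lipschitz in total variation. An optimal blind policy exists, because the blind policies form a compact product space on which $b\mapsto U^b(y,\mu)$ is continuous.

Run a deterministic optimal centralized policy. Let $h_t(e|x)$ be the fraction of the agents in state $x$ that play $e$, with a fixed default if there are none. The average local reward is $F_t\ell_t$, and $F_{t+1}$ has conditional mean $F_tL_t$. Variance is concave in the distribution, so $F_{t+1}f$ has conditional variance at most $q_t(f)/n$. Lemma~\ref{lem:variance} therefore applies. Given the local noise, $(a_t,h_t)$ is a function of $y_0,\dots,y_t$. The proof of Theorem~\ref{thm:blind} then gives $V^*(s)\le U^*(s_g,\mu)+\frac32H^{3/2}\sqrt{S/n}$, where $\mu=F_{s_{[n]}}$.

With $\hat\mu=F_{s_\Delta}$, the stated policy has value at least $\E U^*(s_g,\hat\mu)-H\,\E\TV(\hat\mu,\mu)$. As a supremum of affine functions, $U^*$ is convex in $\mu$, so $\E U^*(s_g,\hat\mu)\ge U^*(s_g,\mu)$. Now apply \eqref{eq:tv}.
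\end{proof}

Take one local action and $A=2^S$ in Theorem~\ref{thm:lower}. This shows that, in the range of that theorem, the bound above (capped at $2H$) has the optimal order among bounds that do not depend on the sizes of the action sets.

\end{document}
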